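\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\title{\bf Exact Minimax Rates for Checking a Bayes Rule with Sparse
Representation under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lecu\'e's sparse classes consist of the prediction rules whose dyadic tree
has at most $w(j)$ leaves at depth $j$. We ask whether it is easier to check
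that a proposed rule is the Bayes rule than to learn the Bayes rule with no
proposal. Without label noise it is much easier. We prove that under any fixed
positive bound on the noise, however small, and a growth condition on $w$,
both problems have the exact order $n^{-1}\sum_{2^{dj}\le n}w(j)$. Even the
logarithmic gain familiar from nonsmooth functionals is absent. For
$w(j)\asymp2^{d\alpha j}$ and noise at most $\nu$, checking has the rate
$\nu^{\alpha+o(1)}n^{\alpha-1}$, down to $1/n$. We also obtain the exact rate
for estimating the Bayes risk. The lower bounds come from a moment matching
argument which is iterated through the scales of the tree and loses only a
constant factor in total.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ with law
$\pi$ on $[0,1)^d\times\{-1,1\}$. Write $P^X$ for the law of $X$, $\lambda_d$
for Lebesgue measure and $\eta(x)=\PP(Y=1|X=x)$. The error
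$R(f)=\PP(f(X)\ne Y)$ of a prediction rule is smallest at the \emph{Bayes
rule} $f^*=\operatorname{sign}(2\eta-1)$, where it equals the \emph{Bayes
risk} $R^*$. The excess risk of $f$ is
$$d_\pi(f,f^*)=R(f)-R^*=\E\big[|2\eta(X)-1|\1_{f(X)\ne f^*(X)}\big].$$
We work under the two assumptions of Lecu\'e \cite{lec}, with constants
$0<a\le1\le A$ and $0<h\le1$. The second one is the margin condition of
Massart and N\'ed\'elec \cite{mn}.

\medskip\noindent{\bf (A1)} {\it $P^X$ has a Lebesgue density with values in
$[a,A]$.}

\smallskip\noindent{\bf (SMA)} {\it $|2\eta(X)-1|\ge h$ almost surely.}

\medskip\noindent Thus, at each point, the label differs from $f^*$ with
probability at most
$$\nu=(1-h)/2.$$
We call $\nu$ the \emph{noise level}. The two assumptions give
\begin{equation}\label{compare}
ah\,\lambda_d(f\ne f^*)\le d_\pi(f,f^*)\le A\,\lambda_d(f\ne f^*).
\end{equation}

In \cite{lec} the Bayes rule lies in the class $\cF_w^{(d)}$ of rules whose
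dyadic tree has at most $w(j)$ leaves at depth $j$. When
$w(j)\asymp2^{d\alpha j}$ with $0<\alpha<1$, the minimax excess risk is shown
there to be $n^{\alpha-1}$ up to a logarithmic factor. Risk bounds for
learning with trees have also been developed in \cite{sn,bsrm,bcdd,xgt}.

Suppose now that a rule $f_0\in\cF_w^{(d)}$ is handed to us, and that we only
have to check it, that is, to test
\begin{equation}\label{problem}
H_0:\ f^*=f_0\qquad\text{against}\qquad H_1(\rho):\ d_\pi(f_0,f^*)\ge\rho .
\end{equation}
How small can $\rho$ be? If $\nu=0$, one misclassified point refutes $f_0$, so
a separation of order $1/n$ is enough whatever $w$ is. If every label is
flipped with the same known probability $\nu$, then
$R(f_0)=\nu+d_\pi(f_0,f^*)$ and the order $n^{-1/2}$ is enough, again whatever
$w$ is. Under (SMA) the flip probability may vary, but it jumps from at most
$\nu$ to at least $1-\nu$ on the set where $f_0$ is wrong. One may expect such
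a jump to be easier to notice than to locate.

We show that it is not. For every fixed $\nu>0$, under a growth condition on
$w$, the critical separation and the minimax excess risk have the same order
$$\frac1n\sum_{j:\,2^{dj}\le n}w(j).$$
This holds already for $f_0\equiv1$ and a known uniform marginal. For the
exponential classes we also find the exponent with which checking becomes
easier as $\nu$ tends to zero.

Testing a simple hypothesis is usually polynomially easier than estimation
\cite{is}. Here $H_0$ is composite and prescribes only the sign of a function.
The closest work we know is that of Juditsky and Nemirovski \cite{jn}. They
proved that testing the positivity of a smooth signal in white noise is as
hard as estimating the signal, up to a logarithmic factor, and that the
distance to the positive cone can be estimated logarithmically better than by
plug-in. Lower bounds of this kind use two product priors with matching
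moments, a method which goes back to Lepski, Nemirovski and Spokoiny
\cite{lns} and was developed in \cite{cl,wy,hjm,kmwb}. In these problems the
logarithmic gain is real. For instance, the $L^1$ norm of a signal of Besov
smoothness $s$ is estimated at the rate $(n\log n)^{-s/(2s+1)}$ \cite{hjm}. So
our result depends on the geometry of the sparse classes, and it needs priors
which are far from products. We obtain them by repeating the matching at a
sequence of scales, each step correcting what the previous steps have left.

In classification, the Bayes risk cannot be estimated at any rate without a
model \cite{adg}. For halfspaces, the freedom left by (SMA) was used to match
moments in the computational lower bounds of \cite{dk}, and efficient
certificates of optimality are constructed in \cite{gksv}. The detection of a
path in a tree, against a simple null hypothesis, is studied in \cite{achz}.

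Section \ref{sec:classes} recalls the classes and defines the critical
separation. Section \ref{sec:rates} states the results. Section
\ref{sec:disc} discusses the role of the assumptions and what remains open.
All proofs are collected in Section \ref{sec:proofs}.

\section{Sparse Classes and the Checking Problem}\label{sec:classes}

Put $b=2^d$. A \emph{cube of level $j$} is a half-open dyadic subcube of
$[0,1)^d$ with side $2^{-j}$. It has volume $b^{-j}$ and $b$ children. Rules
which agree almost everywhere are identified. A cube is \emph{mixed} for a
rule $f$ if $f$ is not constant on it, and mixed for a set $S$ if $\1_S$ is
not constant on it. A \emph{leaf} of $f$ is a maximal cube which is not mixed,
and $N_j(f)$ is the number of leaves of level $j$. The leaves carry the nonzero
coefficients of $f$ under the writing convention of \cite{lec}.

\begin{defi}[\cite{lec}]
The class $\cF_w^{(d)}$ consists of the rules $f$ whose leaves cover almost all
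of $[0,1)^d$ and which satisfy $N_j(f)\le w(j)$ for every $j\ge0$.
\end{defi}

We impose the following growth condition.

\medskip\noindent{\bf (G)} {\it We have $w(0)\ge1$ and $w(j)\ge b-1$ for
$j\ge1$. There are $L\ge1$ and $0<\gamma<1$ such that, for all $j,k\ge0$,}
$$L^{-1}w(j)\le w(j+k)\le Lb^{\gamma k}w(j).$$

\noindent It implies $\sum_jw(j)b^{-j}<\infty$, so $\cF_w^{(d)}$ is an
$L^1$-ball in the terminology of \cite{lec}. Both families studied there
satisfy (G). The \emph{truncated class} $\cF_K^{(d)}$, $K\ge1$, has
$w(j)=b^{\min(j,K)}$. The \emph{exponential class} $\cF_\alpha^{(d)}$,
$0<\alpha<1$, has $w(j)=b^j$ up to the first $j$ with $b^{\alpha j}\ge b-1$ and
$w(j)=b^{\alpha j}$ afterwards; here we can take $\gamma=\alpha$. Our rates are
expressed through
$$W(x)=\sum_{j\ge0:\ b^j\le x}w(j),\qquad x\ge1 .$$
The next proposition shows that $W$ bounds an entropy.

\begin{pro}\label{pro:cover}
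Assume (G). For every $x\ge1$ there is a finite family $\cU_x$ of sets, with
$\log|\cU_x|\le CW(x)$, having the following property. If
$f,g\in\cF_w^{(d)}$ and $S=\{f\ne g\}$, then some $U\in\cU_x$ contains almost
all of $S$ and satisfies $\lambda_d(U\setminus S)\le CW(x)/x$. The constant
$C$ depends only on $d,L,\gamma$.
\end{pro}

For the lower bounds, the proposed rule must leave some of the budget $w$
unused.

\begin{defi}\label{def:interior}
A rule $f_0\in\cF_w^{(d)}$ is {\bf interior} if there are $\epsilon_0>0$ and a
leaf of $f_0$, of level $j_1$ say, such that
$$w(j)-N_j(f_0)\ge\max\{b-1,\epsilon_0w(j)\}\qquad\text{for all }j>j_1 .$$
\end{defi}

\begin{rem}
Under (G), every rule of $\cF_w^{(d)}$ with finitely many leaves is interior:
take a deepest leaf. If $w$ is unbounded, then $w(j)\to\infty$, and every rule
of $\cF_w^{(d)}$ with $\limsup_jN_j(f_0)/w(j)<1$ is interior.
\end{rem}

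Let $\cP=\cP_{w,h,a,A}$ be the set of laws $\pi$ satisfying (A1), (SMA) and
$f^*\in\cF_w^{(d)}$. Both hypotheses in (\ref{problem}) are understood as
subsets of $\cP$. A test is a measurable function $\psi$ of the sample with
values in $[0,1]$, the probability of rejecting $H_0$.

\begin{defi}
With the convention $\sup\emptyset=0$, put
$$\err_n(f_0,\rho)=\inf_\psi\Big\{\sup_{\pi\in H_0}\E_\pi\psi+
\sup_{\pi\in H_1(\rho)}\E_\pi(1-\psi)\Big\}.$$
The {\bf checking rate} of $f_0$ and the {\bf learning rate} of the model are
$$\rho_n(f_0)=\inf\{\rho>0:\err_n(f_0,\rho)\le1/2\},\qquad
\cR_n=\inf_{\hat f_n}\sup_{\pi\in\cP}\E_\pi d_\pi(\hat f_n,f^*).$$
\end{defi}

The letters $c,C$ denote positive constants whose values may change from line
to line. We write $u_n\asymp v_n$ when $cv_n\le u_n\le Cv_n$ for all large $n$.

\section{Rates of Separation over $\cF_w^{(d)}$ under (SMA)}\label{sec:rates}

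\subsection{Testing Result}

Let $Z_i=\1_{Y_i\ne f_0(X_i)}$. We use a scan test. With $\cU=\cU_{1+n\nu}$, it
rejects $H_0$ when
\begin{equation}\label{scan}
\max_{U\in\cU}\ \sum_{i=1}^n\1_U(X_i)\big(Z_i-(1+h)\nu\big)\ \ge\
h^{-1}\log(4|\cU|).
\end{equation}

\begin{theo}[Testing Theorem]\label{th:upper}
Assume (G). There is $C$, depending only on $d,L,\gamma,A$, such that for all
$0<h\le1$, $n\ge1$ and $f_0\in\cF_w^{(d)}$,
$$\rho_n(f_0)\le\frac{C\,W(1+n\nu)}{h^2n}.$$
The test (\ref{scan}) achieves this bound.
\end{theo}

\begin{rem}
The resolution of the test is set by $n\nu$, which bounds the expected number
of flipped labels. A classifier has to work at the resolution set by $n$.
\end{rem}

The following two bounds rest on standard arguments; see \cite{mn,bsrm} for
bounds of the second type.

\begin{pro}\label{pro:learn}
Assume (G). For every $f_0\in\cF_w^{(d)}$ we have
$$\rho_n(f_0)\le\frac{8A}{ah}\,\cR_n\qquad\text{and}\qquad
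\cR_n\le\frac{C\,W(n)}{hn},$$
where $C$ depends only on $d,L,\gamma,A$.
\end{pro}

\subsection{Concealment Result}

We now describe sets on which $f_0$ can be wrong without this being visible.
It is convenient to use a Poisson number of observations. For a cube $I$ and a
measurable $t:I\to[0,1]$, let $\Pi_t$ be the law of the following random
configuration. Its points $X$ form a Poisson process of intensity $2n$ on $I$,
and they carry independent marks $Z\in\{0,1\}$ with $\PP(Z=1|X)=t(X)$. Let
$\|\cdot\|$ be the total variation norm, so that probability measures have
norm one. For $S\subset I$, put
$$\cN_S(I)=\text{the norm-closed convex hull of }
\{\Pi_t:\ t=1\text{ on }S,\ t\le\nu\text{ on }I\setminus S\}.$$
We write $\cN(I)=\cN_\emptyset(I)$. Laws in $\cN(I)$ describe data for which
$f_0$ is right on $I$. Laws in $\cN_S(I)$ describe data for which it is wrong
exactly on $S$.

\begin{theo}[Concealment Theorem]\label{th:hide}
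Let $0<\beta<1$ and $q>\beta/(1-\beta)$. There are $c,C>0$, depending only on
$d,\beta,q$, for which the following holds. Let $n\ge1$, $0<\nu\le1/2$ and
$n_*=n\nu^{-q}$. Let $\ell$ be an integer with $b^\ell\le n_*$, let $M\ge C$,
and let $I$ be a cube of level at most $\ell-\beta^{-1}\log_bM$.

Then there are an integer $J>\ell$, a law $P\in\cN(I)$ and a finite mixture $Q$
of laws from classes $\cN_S(I)$ such that
$$\|P-Q\|\le CM^{-c}.$$
Every set $S$ in this mixture is a union of cubes of level $J$, and
\begin{enumerate}[(i)]
\item $\lambda_d(S)\ge cM(1+\log_bn_*-\ell)/n_*$;
\item for each $j\le J$, $S$ meets at most
$\max\{1,Mb^{-\beta(\ell-j)_+}\}$ cubes of level $j$.
\end{enumerate}
\end{theo}

\begin{rem}
Take $\nu$ fixed and $b^\ell\asymp n$. Then $S$ has about $M$ cells, each with
a constant expected number of observations, and $f_0$ misclassifies all these
observations. By (ii) the cells are clustered at every scale, like those of a
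set of dimension $\beta d$. The exponent $\beta$ may be arbitrarily close to
one.
\end{rem}

\subsection{Optimality}

\begin{theo}\label{th:lower}
Assume (G) and let $f_0$ be interior. Let $q>\gamma/(1-\gamma)$ if $w$ is
unbounded, and $q=1$ if $w$ is bounded. Put $n_*=n\nu^{-q}$. There is $c>0$,
depending only on $d,w,f_0,q$, such that
$$\err_n\Big(f_0,\ c\,\frac{W(n_*)}{n_*}\Big)\longrightarrow1
\qquad(n\to\infty),$$
uniformly in $0<h<1$. This remains true when $P^X$ is known to be uniform.
\end{theo}

For fixed $h$, the upper and lower bounds match. This is our main result.

\begin{theo}\label{th:main}
Assume (G) and fix $0<h<1$. For every interior rule $f_0$,
$$\rho_n(f_0)\ \asymp\ \cR_n\ \asymp\ \frac{W(n)}n .$$
\end{theo}

The first consequence is that the obvious estimator of the Bayes risk cannot
be improved by more than a constant factor.

\begin{coro}\label{cor:bayes}
Assume (G) and fix $0<h<1$. Then
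$$\inf_{\hat R_n}\sup_{\pi\in\cP}\E_\pi|\hat R_n-R^*|\ \asymp\
\frac1{\sqrt n}+\frac{W(n)}n .$$
The rate is attained by training a rate-optimal classifier on one half of the
sample and counting its errors on the other half.
\end{coro}

The second is that a valid data-driven bound on the excess risk cannot take
advantage of a simple Bayes rule. The passage from tests to confidence
statements is classical; compare \cite{low}.

\begin{coro}\label{cor:cert}
Assume (G), fix $0<h<1$ and let $f_0$ be interior. There is $c>0$ with the
following property. If classifiers $\hat f_n$ and statistics $\hat u_n$ satisfy
$\PP_\pi(d_\pi(\hat f_n,f^*)\le\hat u_n)\ge1-\epsilon$ for all $\pi\in\cP$,
then
$$\liminf_{n\to\infty}\ \sup_{\pi\in\cP:\,f^*=f_0}
\PP_\pi\big(\hat u_n\ge cW(n)/n\big)\ge1-2\epsilon .$$
\end{coro}

\subsection{Rates of Separation for Particular Classes}

\begin{theo}\label{th:examples}
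Let $f_0$ be an interior rule of the class considered.
\begin{enumerate}[(i)]
\item Fix $0<h<1$. The common order of $\rho_n(f_0)$ and $\cR_n$ is
$n^{\alpha-1}$ for $\cF_\alpha^{(d)}$, it is $(\log n)^{s+1}/n$ for
$w(j)=b(1+j)^s$ with $s>0$, and it is $(\log n)/n$ for $\cF_K^{(d)}$.
\item For $\cF_\alpha^{(d)}$ and any $\epsilon>0$, there are $c,C,n_0$ such
that, for all $n\ge n_0$ and all $0<\nu\le1/4$,
$$c\,\nu^{\alpha+\epsilon}n^{\alpha-1}\le\rho_n(f_0)\le
C\big(\nu^\alpha n^{\alpha-1}+n^{-1}\big).$$
In particular, if $\nu=n^{-\theta}/4$ with $0\le\theta\le1$, then
$\rho_n(f_0)=n^{-1+\alpha(1-\theta)+o(1)}$.
\end{enumerate}
\end{theo}

By the lower bound of \cite[Theorem 4]{lec}, the learning rate of
$\cF_\alpha^{(d)}$ stays of order $n^{\alpha-1}$ as $\nu\to0$. So the ratio of
the checking rate to the learning rate is $\nu^{\alpha+o(1)}$ throughout the
range $1/n\le\nu\le1/4$.

\section{Discussion}\label{sec:disc}

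We first explain informally why a single moment matching is not enough. If the
flip probabilities of small cells are drawn independently, then matching $k$
moments with a law on $[0,\nu]$ allows only an exponentially small (in $k$)
proportion of cells with flip probability near one. For $\alpha>1/2$ and cells
of volume of order $1/n$, the number $k$ has to grow with $n$. The wrong cells
are then isolated, each needs a long branch of its own, and the budget $w$ is
used up by a set of volume $o(n^{\alpha-1})$.

Our construction thins the set a little at each of many scales. The blocks
discarded at one scale are filled with admissible noise, chosen to absorb the
lowest order terms of the remaining discrepancy. In terms of a generating
series, a step shifts the coefficients down and then takes a power. Scalar
recursions of this shape appear in \cite{cegm,dr}; we use no result from these
papers.

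The equivalence of checking and learning is not a general consequence of (A1)
and (SMA). It fails when the tree is allowed to be full down to the resolution
of the sample, so the constants in Theorem \ref{th:main} must depend on those
in (G).

\begin{pro}\label{pro:flat}
Let $a=A=1$, $f_0\equiv1$, $0<h<1$ and $0<\rho<1$. There are $k\ge2$ and $C$
such that, for all large $K$ and $n=\lceil Cb^{K(1-1/k)}\rceil$, the class
$\cF_K^{(d)}$ satisfies $\rho_n(f_0)\le\rho$ and $\cR_n\ge1/4$.
\end{pro}

Theorem \ref{th:hide} also applies to classes defined by the decision boundary.
Let $d\ge2$, fix $\nu$, and take $\beta=1-1/d$,
$\ell=\lfloor\log_bn_*\rfloor$, $M=b^{\beta\ell}$ and $I=[0,1)^d$. The boundary
of $S$ then meets at most $C2^{(d-1)j}$ cubes of level $j$. For $j\le J$ this
follows from (ii), and for $j>J$ from counting along the faces of at most $M$
cubes. Hence, on the box-counting class of Scott and Nowak \cite{sn} with a
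large enough constant, checking a constant rule requires a separation of order
at least $n^{-1/d}$, even under (SMA) with an arbitrarily small fixed noise
level.

Three questions are left open. We have found the exponent of $\nu$ in Theorem
\ref{th:examples}(ii), but not the exact order in $\nu$. Condition (G)
excludes the largest $L^1$-balls, such as those with $w(j)\asymp b^j/j^2$.
Finally, our lower bound does not cover rules $f_0$ which exhaust the budget.

\section{Proofs}\label{sec:proofs}

{\bf Proof of Proposition \ref{pro:cover}.} The mixed cubes of level $j$ of a
rule in $\cF_w^{(d)}$ are almost covered by its leaves of level greater than
$j$. Their number is therefore at most
$b^j\sum_{i>j}w(i)b^{-i}\le C_0w(j)$, where $C_0=L/(b^{1-\gamma}-1)$. So
$S=\{f\ne g\}$ has at most $2C_0w(j)$ mixed cubes of level $j$.

Let $J=\lfloor\log_bx\rfloor$ and $V=2C_0W(x)$. Let $\cU_x$ be the family of
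unions of cubes of level $J$ which have at most $V$ mixed cubes in all. Explore
the tree of such a set depth first, recording for each visited cube whether it
is mixed, inside or outside. This gives a prefix-free code on three letters
with words of length at most $1+bV$. Hence $|\cU_x|\le3^{1+bV}$, and the first
claim follows since $W\ge1$.

Let $U$ be the union of the cubes of level $J$ which meet $S$ in positive
measure. A cube which is mixed for $U$ has level less than $J$ and is mixed for
$S$, so $U\in\cU_x$. Moreover
$\lambda_d(U\setminus S)\le2C_0w(J)b^{-J}\le2bC_0W(x)/x$. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:upper}.} Put
$\kappa=(1+h)\nu=2\nu(1-\nu)$, $x=1+n\nu$ and $Z=\1_{Y\ne f_0(X)}$. Under
$H_0$, since $e^h-1\le h+h^2$,
$$\E\big[e^{h(Z-\kappa)}\,\big|\,X\big]\le\exp\big(\nu(e^h-1)-h\kappa\big)\le1.$$
By Markov's inequality and a union bound, the test rejects with probability at
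most $1/4$.

Now let $\pi\in H_1(\rho)$ with $\rho=C'W(x)/(h^2n)$. Put $S=\{f^*\ne f_0\}$
and $p=P^X(S)$, so that $p\ge\rho$. The set $U$ of Proposition
\ref{pro:cover} satisfies
$$\kappa P^X(U\setminus S)\le2\nu A\,CW(x)/x\le2AC\,W(x)/n\le hp/4$$
if $C'$ is large. The sum in (\ref{scan}) for this $U$ is at least the sum of
$n$ independent copies of
$$\xi=\1_S(X)(Z-\kappa)-\kappa\1_{U\setminus S}(X).$$
On $S$ we have $\E[Z|X]-\kappa\ge1-\nu-\kappa=(1-\nu)h\ge h/2$. Hence
$\E\xi\ge hp/4$ and $\E\xi^2\le2p$. For $C'$ large, the threshold in
(\ref{scan}) is at most $nhp/8$. By Chebyshev's inequality the test then
accepts with probability at most $128/(nh^2p)\le128/C'\le1/4$. \qed

\bigskip\noindent{\bf Proof of Proposition \ref{pro:learn}.} Let $\hat f_n$
have maximal risk $e$ on $\cP$, and reject $H_0$ when
$\lambda_d(\hat f_n\ne f_0)\ge\rho/(2A)$. By (\ref{compare}), an error of
either kind forces $\lambda_d(\hat f_n\ne f^*)\ge\rho/(2A)$, and this has
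probability at most $2Ae/(ah\rho)$. The first bound follows.

For the second, let $\hat g$ minimize the empirical error among the rules
$g=1-2\1_U$, $U\in\cU_n$. Put $e_g=d_\pi(g,f^*)$. Proposition
\ref{pro:cover}, applied to $f^*$ and the constant rule $1$, gives
$\min_ge_g\le CW(n)/n$. The variable
$\xi_g=\1_{g(X)\ne Y}-\1_{f^*(X)\ne Y}$ has mean $e_g$ and second moment at
most $e_g/h$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, we get
$\E e^{-h\xi_g/2}\le e^{-he_g/4}$. With $\bar\xi_g$ the sample mean, this gives
$$\E\exp\Big(\frac{nh}2\max_g\big(e_g/2-\bar\xi_g\big)\Big)\le|\cU_n|.$$
By Jensen's inequality and $\E\bar\xi_{\hat g}\le\min_ge_g$, we conclude that
$\E e_{\hat g}\le2\min_ge_g+4\log|\cU_n|/(nh)$. \qed

\bigskip\noindent{\bf Two lemmas for Theorem \ref{th:hide}.} We identify cubes
of the same level by translation. If $I$ is partitioned into cubes $I_i$, then
$\Pi_t$ is the product of its restrictions to the $I_i$. By multilinearity and
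continuity, a product of laws from the classes $\cN_{S_i}(I_i)$ belongs to
$\cN_{\cup S_i}(I)$.

We consider Laurent series $G(z)=\sum_{k\in\mathbb Z}G_kz^k$ whose coefficients
are finite real signed measures on the configurations in $I$, with
$G_{-k}=G_k$. Writing $T_k(z)=z^k+z^{-k}$, we have
$G=G_0+\sum_{k\ge1}T_kG_k$. Put
$$\|G\|_*=\sum_{k\in\mathbb Z}b^{|k|}\|G_k\|.$$
If this norm is finite, the series converges absolutely for $1\le|z|\le b$.
Clearly $\|G\otimes G'\|_*\le\|G\|_*\|G'\|_*$.

\begin{defi}
Let $1<r<b$ and $\delta\ge0$. A law $Q$ on the configurations in $I$ has
{\bf type $(r,\delta)$} if there is such a series with
$$G(z)\in\cN(I)\ \text{ whenever }|z|=1,\qquad G(r)=Q,\qquad
\|G\|_*\le1+\delta .$$
\end{defi}

In this case $G_0$ is the mean of $G$ over the unit circle. It lies in the
closed convex set $\cN(I)$ and so has norm one. Therefore
\begin{equation}\label{close}
\|Q-G_0\|\le2\sum_{k\ge1}b^k\|G_k\|\le\delta .
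\end{equation}

\begin{lem}\label{lem:start}
Let $q>0$, $r_0=b^{1/(q+1)}$ and $C_1=8(4r_0)^q$. On a cube of level $J$, the
law $\Pi_1$, under which all marks equal one, has type
$\big(r_0,\exp(C_1n\nu^{-q}b^{-J})\big)$.
\end{lem}

\begin{proof}
Let $m\ge1$ be the least integer with $r_0^m\ge4/\nu$, and put
$$t(z)=\frac\nu2+\Big(1-\frac\nu2\Big)\frac{T_m(z)}{T_m(r_0)} .$$
Then $t(r_0)=1$, and $t(z)\in[0,\nu]$ for $|z|=1$. Let $g_0$ and $g_1$ be the
laws of one uniform point of the cube with mark $0$ and $1$ respectively. The
series $g(z)=g_0+t(z)(g_1-g_0)$ satisfies
$$\|g\|_*\le1+4(b/r_0)^m=1+4r_0^{qm}\le1+4(4r_0/\nu)^q .$$
Let $\Lambda=2nb^{-J}$. Define $G(z)$ as the image of
$\sum_{k\ge0}e^{-\Lambda}\Lambda^kg(z)^{\otimes k}/k!$ under the map which
forgets the order of the points. Then $G(z)=\Pi_{t(z)}$ whenever
$t(z)\in[0,1]$, and
$\|G\|_*\le\exp(\Lambda(\|g\|_*-1))\le\exp(C_1n\nu^{-q}b^{-J})$.
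\end{proof}

The next lemma is the main step. When $b^K$ blocks are each retained with
probability $s$, the triangle inequality multiplies the discrepancy by $sb^K$.
A suitable filling of the other blocks reduces this factor to $sr^K$.

\begin{lem}\label{lem:step}
Let $Q$ have type $(r,\delta)$ on a cube $I$ of level $j$. Let $r<r'<b$, let
$1\le K\le j$ be an integer, and let $s>0$ satisfy
\begin{equation}\label{small}
s\,r^{K+1}\Big(\frac1{r-1}+\frac1{r'-r}\Big)\le\frac14 .
\end{equation}
Then there is $P^\circ\in\cN(I)$ such that, on a cube of level $j-K$, the law
$$\big((1-s)P^\circ+sQ\big)^{\otimes b^K}$$
has type $\big(r',\exp(sr^K\delta)-1\big)$.
\end{lem}

\begin{proof}
Let $G$ be the series attached to $Q$. In this proof $\pi$ is the usual
constant. For $k\ge1$,
$$G_k=\frac1{2\pi}\int_0^{2\pi}G(e^{i\theta})\cos(k\theta)\,d\theta .$$
The positive and negative parts of $\cos(k\theta)$ both have mean $1/\pi$.
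Hence $G_k=(P_k-P_k')/\pi$ with $P_k,P_k'\in\cN(I)$. Put
$$\tau_k(z)=\begin{cases}sT_k(r),&1\le k\le K,\\[2pt]
sT_k(r)\,T_{k-K}(z)/T_{k-K}(r'),&k>K.\end{cases}$$
For $|z|=1$ these numbers are real and $|\tau_k(z)|\le u_k$, where
$u_k=2sr^k$ for $k\le K$ and $u_k=4sr^K(r/r')^{k-K}$ for $k>K$. Condition
(\ref{small}) gives $\sum_ku_k\le1$ and $s\le1/4$. Since $2/\pi<3/4$, the
formula
$$(1-s)P^\circ=\sum_{k\ge1}\frac{u_k}\pi(P_k+P_k')+
\Big(1-s-\frac2\pi\sum_{k\ge1}u_k\Big)G_0$$
defines a law $P^\circ\in\cN(I)$. Consider the series
$$F(z)=(1-s)P^\circ+sG_0+\sum_{k\ge1}\tau_k(z)G_k .$$
Since $\tau_k(r')=sT_k(r)$ for every $k$, we have
$F(r')=(1-s)P^\circ+sQ$. For $|z|=1$, the laws $P_k$ and $P_k'$ appear in $F(z)$
with the nonnegative weights $(u_k\pm\tau_k(z))/\pi$. The weight of $G_0$ is
nonnegative too, and all the weights add up to one. So $F(z)\in\cN(I)$. In
particular the constant coefficient of $F$ has norm one.

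For $m\ge1$ we have $T_{K+m}(r)\le r^KT_m(r)\le r^KT_m(r')$. Hence
$\|F_m\|\le sr^K\|G_{K+m}\|$, and by (\ref{close}),
$$\|F\|_*\le1+2sr^K\sum_{m\ge1}b^m\|G_{K+m}\|\le1+sr^Kb^{-K}\delta .$$
The series $F^{\otimes b^K}$ therefore has norm at most $\exp(sr^K\delta)$. It
has the required value at $r'$, and its values on the unit circle are products
of laws from $\cN(I)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:hide}.} All constants in this proof
depend only on $d,\beta,q$.

\smallskip\emph{Step 1: parameters.} The assumption on $q$ allows us to choose
$\sigma$ with $1/(q+1)<\sigma<1-\beta$. Take $r_0$ and $C_1$ from Lemma
\ref{lem:start}, choose $r_\infty\in(r_0,b^\sigma)$, and put
$$\vartheta=r_\infty b^{-\sigma}<1,\qquad
r_i=r_\infty-\frac{r_\infty-r_0}{i+1}\quad(i\ge0).$$
Fix an integer $D\ge1$ so large that $2\vartheta^{D/2}\le1$ and
\begin{equation}\label{choiceD}
\vartheta^{D+i}\,r_\infty\Big(\frac1{r_0-1}+\frac{i(i+1)}{r_\infty-r_0}\Big)
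\le\frac14\qquad\text{for all }i\ge1 .
\end{equation}
Put $x=\log_bn_*-\ell\ge0$ and $c_1=\log(1/\vartheta)/(2C_1)$. Let $K_1$ be
the least integer greater than $D$ with $b^{x-K_1}\le c_1K_1$, and let
$J=\ell+K_1$. This inequality gives $1+x\le CK_1$. By minimality, either
$K_1=D+1$ or $b^{x-K_1}>c_1(K_1-1)/b$. In both cases $b^{x-K_1}\ge cK_1$, so
\begin{equation}\label{cell}
b^{-J}=b^{x-K_1}/n_*\ge c(1+x)/n_* .
\end{equation}
Set $s_1=b^{-K_1}$ and $H_1=0$. For $i\ge2$, set
$$K_i=D+i,\qquad s_i=b^{-\sigma K_i},\qquad H_i=K_2+\dots+K_i .$$
For every $i\ge1$ we then have $K_i\ge D+i$ and
$s_ir_{i-1}^{K_i}\le\vartheta^{K_i}$. By (\ref{choiceD}), condition
(\ref{small}) holds for $(s,K,r,r')=(s_i,K_i,r_{i-1},r_i)$.

Let $\mu_i=b^{(1-\sigma)H_i}$ for $i\ge1$. Since $1-\sigma>\beta$ and
$H_{i+1}/H_i\to1$,
$$c_2=\tfrac12\inf_{i\ge1}\mu_ib^{-\beta H_{i+1}}\in(0,1/2].$$
Let $p$ be the largest index with $\mu_p\le c_2M$. As $M$ is large, $p\ge2$.
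Let $u\ge0$ be the integer with
$$c_2M/b<b^u\mu_p\le c_2M .$$
Then $u<K_{p+1}$, and
$b^{\beta(H_p+u)}\le b^{\beta H_{p+1}}\le\mu_p/(2c_2)\le M$. Consequently $I$
contains a cube $I'$ of level $\ell-H_p-u$. Note also that $H_p$ and $\log M$
are both of order $p^2$.

\smallskip\emph{Step 2: the two laws.} Let $Q_0=\Pi_1$ on a cube of level $J$.
By Lemma \ref{lem:start} and the choice of $K_1$, it has type
$(r_0,\vartheta^{-K_1/2})$. For $i=1,\dots,p$, Lemma \ref{lem:step} provides
a law
\begin{equation}\label{recursion}
Q_i=\big((1-s_i)P_i^\circ+s_iQ_{i-1}\big)^{\otimes b^{K_i}}
\end{equation}
on a cube of level $\ell-H_i$. We claim that it has type
$(r_i,\vartheta^{H_i/2})$. For $i=1$ this holds because
$\exp(\vartheta^{K_1/2})-1\le e^{1/2}-1\le1$. For $i\ge2$ it follows by
induction from
$$\exp\big(\vartheta^{K_i+H_{i-1}/2}\big)-1\le2\vartheta^{K_i+H_{i-1}/2}
\le\vartheta^{H_i/2}.$$
By (\ref{close}), $Q_p$ is within $\vartheta^{H_p/2}$ of a law $\bar P$ in the
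class $\cN$ of its cube. Let $Q'$ and $P$ be $Q_p^{\otimes b^u}$ and
$\bar P^{\otimes b^u}$ on $I'$, both completed by $t=0$ on $I\setminus I'$.
Then $P\in\cN(I)$ and
$$\|Q'-P\|\le b^{K_{p+1}}\vartheta^{H_p/2}\le CM^{-c}.$$

\smallskip\emph{Step 3: the random set.} Expand the mixtures in
(\ref{recursion}). This describes $Q'$ as follows. At stage $p$, all $b^u$
subcubes of $I'$ of level $\ell-H_p$ are retained. For $i=p,\dots,1$, each cube
retained at stage $i$ is divided into $b^{K_i}$ subcubes. Each of these is
independently retained at stage $i-1$ with probability $s_i$, and otherwise
receives the law $P_i^\circ$. The cubes retained at stage $0$ receive the law
$\Pi_1$; let $S$ be their union. Given all these choices, the law of the
configuration belongs to $\cN_S(I)$.

Let $\zeta_i$ be the number of cubes retained at stage $i$. Its mean is
$m_i=b^u\mu_p/\mu_i$ for $i\ge1$, and $m_0=m_1$. For $i<p$ we have
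$m_i\ge b^{(1-\sigma)p}$. Given the earlier stages, $\zeta_{i-1}$ is binomial.
Let $\Omega$ be the event that each $\zeta_{i-1}$ is within a factor
$1\pm1/(4p)$ of its conditional mean. As long as these constraints hold, we
have $m_i/2\le\zeta_i\le2m_i$. Chernoff's inequality, applied at the first
stage where a constraint fails, gives
$$\PP(\Omega^c)\le2p\exp\Big(-\frac{b^{(1-\sigma)p}}{96p^2}\Big)\le CM^{-c}.$$
Let $Q$ be the mixture $Q'$ conditioned on $\Omega$. Then
$\|Q-Q'\|\le2\PP(\Omega^c)$, so $\|P-Q\|\le CM^{-c}$.

On $\Omega$, the set $S$ consists of $\zeta_0\ge c_2M/(2b)$ cubes of level $J$.
With (\ref{cell}) this proves (i). We turn to (ii). For $\ell\le j\le J$, the
set $S$ meets at most $\zeta_0\le2c_2M\le M$ cubes of level $j$. If
$H_i\le\ell-j<H_{i+1}$ for some $1\le i\le p$, it meets at most
$$\zeta_i\le2c_2M/\mu_i\le Mb^{-\beta H_{i+1}}\le Mb^{-\beta(\ell-j)}$$
of them. If $\ell-j\ge H_{p+1}$, it meets only the ancestor of $I'$. \qed

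\bigskip\noindent{\bf Proof of Theorem \ref{th:lower}.} For
$t:[0,1)^d\to[0,1]$, let $\pi_t$ be the law under which $X$ is uniform and
$\PP(Y\ne f_0(X)|X)=t(X)$. Suppose that $t=1$ on $S$ and $t\le\nu$ elsewhere.
Then $\pi_t$ satisfies (A1) and (SMA), its Bayes rule is $f_S=(1-2\1_S)f_0$,
and the excess risk of $f_0$ is $\lambda_d(S)$.

Let $I$ be the leaf of level $j_1$ in Definition \ref{def:interior}. Our sets
$S$ will lie in $I$, and $I$ will be mixed for them. The leaves of $f_S$ are
then the other leaves of $f_0$, together with \emph{new leaves}: the unmixed
children of the subcubes of $I$ which are mixed for $S$. To prove
$f_S\in\cF_w^{(d)}$, we check that there are at most
$\max\{b-1,\epsilon_0w(j)\}$ new leaves at each level $j>j_1$.

\smallskip\emph{Case 1: $w$ is unbounded}, so that $w(j)\to\infty$. Choose
$\beta\in(\gamma,1)$ with $\beta/(1-\beta)<q$, and then $B\ge2$ with
$$(1/\gamma-1/\beta)\log_bB\ge1+\gamma^{-1}\log_bL .$$
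A small $\epsilon>0$ and then a large integer $\ell_1$ will be fixed below. Let
$\ell_{k+1}$ be the first level after $\ell_k$ with
$w(\ell_{k+1})\ge Bw(\ell_k)$, and put
$$M_k=\epsilon w(\ell_k),\qquad v_k=\lfloor\ell_k-\beta^{-1}\log_bM_k\rfloor .$$
With $y=\log_b(M_{k+1}/M_k)\ge\log_bB$, condition (G) gives
$\ell_{k+1}-\ell_k\ge(y-\log_bL)/\gamma\ge1+y/\beta$. So the $v_k$ are strictly
increasing. Also $v_1\to\infty$ and $M_1\to\infty$ as $\ell_1\to\infty$.

Fix nested cubes $I=\Gamma_{j_1}\supset\Gamma_{j_1+1}\supset\cdots$, with
$\Gamma_j$ of level $j$. Let $I_k$ be a child of $\Gamma_{v_k-1}$ other than
$\Gamma_{v_k}$. The cubes $I_k$ are disjoint. For each $k$ with
$b^{\ell_k}\le n_*$, apply Theorem \ref{th:hide} to $(\ell_k,M_k,I_k)$. Take
the products of the resulting laws, with $t=0$ outside these cubes. We obtain
$P\in\cN([0,1)^d)$ and a finite mixture $Q$ of laws from classes
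$\cN_S([0,1)^d)$, where $S=\bigcup_kS_k$, such that
\begin{equation}\label{total}
\|P-Q\|\le C\sum_kM_k^{-c}\le C'M_1^{-c}.
\end{equation}

We count the new leaves. A mixed subcube of $I$ of level $j$, other than
$\Gamma_j$, lies in some $I_k$ with $v_k\le j$ and is mixed for $S_k$. For such
$k$ we have $M_kb^{-\beta(\ell_k-j)_+}\ge1/b$. By Theorem \ref{th:hide}(ii),
the number of mixed subcubes of level $j$ is thus at most
\begin{align*}
1+b\sum_kM_kb^{-\beta(\ell_k-j)_+}
&\le1+b\epsilon Lw(j)\Big(2+\sum_{i\ge1}b^{-(\beta-\gamma)i}\Big)\\
&\le1+C_2\epsilon\,w(j+1).
\end{align*}
Here we used (G), and the geometric growth of $M_k$ for the terms with
$\ell_k\le j$. The constant $C_2$ does not depend on $\epsilon$ or $\ell_1$.
Fix $\epsilon=\epsilon_0/(2bC_2)$, and choose $j_2\ge j_1$ such that
$\epsilon_0w(j)\ge2b$ for $j>j_2$. At each level $j>j_2$ there are then at most
$b+bC_2\epsilon w(j)\le\epsilon_0w(j)$ new leaves. Take $\ell_1$ so large that
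$v_1>j_2$. For $j_1\le j\le j_2$, the cube $\Gamma_j$ is then mixed and is the
only mixed subcube of $I$ of its level. So there are exactly $b-1$ new leaves
at each level $j_1<j\le j_2$. Hence $f_S\in\cF_w^{(d)}$.

Since $w(j)\le Bw(\ell_k)$ for $\ell_k\le j<\ell_{k+1}$, Theorem
\ref{th:hide}(i) gives
$$\lambda_d(S)\ge\frac{c\epsilon}{Bn_*}\sum_{\ell_1\le j\le\log_bn_*}w(j)
\ge\frac{c\epsilon}{2B}\,\frac{W(n_*)}{n_*}=:\rho .$$
As $n_*\ge n$, the last inequality holds for all $n$ beyond a threshold which
depends on $\ell_1$ but not on $h$. The value of $\rho$ does not depend on
$\ell_1$.

It remains to return to a sample of fixed size. A test $\psi$ can be written
as a function of $(X_i,Z_i)_{i\le n}$. For a configuration with at least $n$
points, let $\tilde\psi$ be the average of $\psi$ over the ordered $n$-tuples
of distinct points, and let $\tilde\psi=0$ otherwise. Then
$\int\tilde\psi\,d\Pi_t=p_n\E_{\pi_t}\psi$, where
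$p_n=\PP(\mathrm{Poisson}(2n)\ge n)\to1$. Bounds on this integral pass to
closed convex hulls, so
$$\int\tilde\psi\,dP\le p_n\sup_{\pi\in H_0}\E_\pi\psi,\qquad
\int\tilde\psi\,dQ\ge p_n\inf_{\pi\in H_1(\rho)}\E_\pi\psi .$$
By (\ref{total}), $\err_n(f_0,\rho)\ge1-C'M_1^{-c}/p_n$. Let $n\to\infty$ and
then $\ell_1\to\infty$. Since $\err_n\le1$ always, the claim follows.

\smallskip\emph{Case 2: $w$ is bounded.} Here $n_*=n/\nu$ and
$W(n_*)\le C\log n_*$, and the classical second moment method for a signal at
an unknown location is enough. Let $J$ be the least integer with
$n_*b^{-J}\le\frac12\log n_*$. In each of the $b^{J-j_1}$ subcubes $I_0$ of $I$
of level $J$, choose a chain $I_0\supset I_1\supset\cdots$ of successive
children and put $S=\bigcup_{k\text{ even}}(I_k\setminus I_{k+1})$. The leaves
of $f_S$ cover almost all of $[0,1)^d$, and there are exactly $b-1$ new leaves
at each level $j>j_1$. So $f_S\in\cF_w^{(d)}$. Moreover
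$\lambda_d(S)\ge b^{-J}/2\ge\log n_*/(4bn_*)$.

Take $t\equiv\nu$ under $H_0$. Under the alternative, draw $S$ uniformly among
these disjoint sets, and take $t=1$ on $S$ and $t=\nu$ elsewhere. The
likelihood ratio of one observation is $1+\1_S(X)(Z/\nu-1)$. Under $H_0$, the
product of the ratios for $S$ and $S'$ has mean
$1+\lambda_d(S\cap S')(1/\nu-1)$. Hence the $\chi^2$ divergence of the mixture
from the null law of the sample is at most
$$b^{j_1-J}\exp(n_*b^{-J})\le b^{j_1}\frac{\log n_*}{2\sqrt{n_*}} .$$
This tends to zero uniformly in $h$, and so does the total variation
distance. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:main}.} We have
$W(n_*)/n_*\ge\nu^qW(n)/n$, and $\err_n(f_0,\rho)$ is nonincreasing in $\rho$.
So Theorem \ref{th:lower} gives $\rho_n(f_0)\ge cW(n)/n$ for large $n$.
Proposition \ref{pro:learn} gives $\rho_n(f_0)\le C\cR_n\le C'W(n)/n$. \qed

\bigskip\noindent{\bf Proof of Corollary \ref{cor:bayes}.} The upper bound
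follows from Proposition \ref{pro:learn} and the variance of a binomial
proportion. Let $e_n$ be the minimax risk in the statement. The model contains
the laws with $X$ uniform and $\PP(Y=-1|X)$ equal to any constant in
$[0,\nu]$. For these laws $R^*$ is a Bernoulli parameter, so
$e_n\ge cn^{-1/2}$.

Next take $f_0\equiv1$. If $\hat R_n$ has maximal risk $e$, then
$n^{-1}\sum_iZ_i-\hat R_n$ estimates $d_\pi(f_0,f^*)$ with mean absolute error
at most $e+n^{-1/2}$. Comparing this estimate with $\rho/2$ and using Markov's
inequality, we get $\rho_n(f_0)\le8(e_n+n^{-1/2})\le Ce_n$. Theorem
\ref{th:main} completes the proof. \qed

\bigskip\noindent{\bf Proof of Corollary \ref{cor:cert}.} By Theorem
\ref{th:lower} there is $c'>0$ such that $\err_n(f_0,\rho)\to1$ for
$\rho=c'W(n)/n$. Accept $H_0$ exactly when
$$\hat u_n<\frac{ah\rho}{2A}\qquad\text{and}\qquad
\lambda_d(\hat f_n\ne f_0)<\frac\rho{2A}.$$
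Under $H_1(\rho)$, acceptance and (\ref{compare}) imply
$d_\pi(\hat f_n,f^*)>\hat u_n$, which has probability at most $\epsilon$. So
the supremum over $H_0$ of the probability of rejection is at least
$1-\epsilon-o(1)$. Under $H_0$, rejection together with
$d_\pi(\hat f_n,f^*)\le\hat u_n$ implies $\hat u_n\ge ah\rho/(2A)$, again by
(\ref{compare}). The claim follows. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:examples}.} In the three cases
of (i), $W(n)$ has order $n^\alpha$, $(\log n)^{s+1}$ and $\log n$
respectively, and Theorem \ref{th:main} applies. In (ii) we have $h\ge1/2$, and
the upper bound is Theorem \ref{th:upper}. For the lower bound, apply Theorem
\ref{th:lower} with $\gamma=\alpha$ and $q=(\alpha+\epsilon)/(1-\alpha)$. Then
$W(n_*)/n_*\ge cn_*^{\alpha-1}=c\nu^{\alpha+\epsilon}n^{\alpha-1}$. \qed

\bigskip\noindent{\bf Proof of Proposition \ref{pro:flat}.} Choose integers
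$m\ge1$ and $k\ge2$ with $b^{-m}\le\rho/2$ and
$\nu^k\le(1-\nu)^k\rho/16$, and put $J=K+m$. For any fixed $C$ we have
$n\le b^K/2$ when $K$ is large. Let $V$ be the number of $k$-element subsets of
the sample whose points all have label $-1$ and lie in one cube of level $J$.
Put
$$\mu=\frac\rho2(1-\nu)^k\binom nkb^{-J(k-1)} .$$
Under $H_0$ we have $\E V\le\mu/8$. Under $H_1(\rho)$ the set $\{f^*=-1\}$ has
volume at least $\rho$, while the mixed cubes of level $J$ have total volume at
most $\sum_{i>J}b^{K-i}\le\rho/2$. Hence $\E V\ge\mu$.

Disjoint subsets contribute independently to $V$. A given subset overlaps at
most $\binom kin^i$ subsets having $i<k$ new points, and these new points all
fall in the required cube with probability $b^{-Ji}$. Since $n\le b^J$, we get
$\operatorname{Var}V\le2^k\E V$. The test which rejects when $V\ge\mu/2$
therefore has errors at most $1/4$ and $2^{k+2}/\mu$. As
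$\binom nkb^{-J(k-1)}\ge(C/k)^kb^{-m(k-1)}$, the second error is at most $1/4$
when $C$ is large. So $\rho_n(f_0)\le\rho$.

Finally, $\cF_K^{(d)}$ contains every rule which is constant on the cubes of
level $K$. Draw its signs independently and uniformly, and use noiseless
labels. On a cube without observations, any classifier errs with probability
$1/2$. Thus $\cR_n\ge(1-nb^{-K})/2\ge1/4$. \qed

\end{document}
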